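# Recovery Guarantees and Measurement Limits for Block Threshold Feature Beyond Block Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Real-time wideband spectrum sensing favors detectors that need no iteration. The block threshold feature (BTF) correlates the measurements with a dictionary once and keeps the $k$ strongest of $n_B$ blocks of length $d$. Its known worst-case guarantees rest on block coherence and leave open what dictionary design can achieve. This paper gives a weaker sufficient condition, with and without noise, and converse bounds valid for all dictionaries. Let $m^\star$ be the fewest noiseless measurements with which BTF can recover the support of every real $k$-block sparse signal whose active block norms lie in $[C,1]$. For fixed $C$, $k\to\infty$ and $d/\log n_B\to\infty$, we prove that $m^\star\sim d\,(1/n_B+C^2/(2k^2))^{-1}$, and that the new condition attains this limit. If also $n_B\gg k^2$, the limit is half of what any fixed-threshold guarantee requires, including the block-coherence ones. In contrast, $m^\star\sim4dk^2/C^2$ when $d/\log n_B\to0$ and $k^2\ll n_B\le k^3$.

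**Index Terms**—Block sparsity, compressive spectrum sensing, dictionary design, support recovery, threshold feature.

## I. INTRODUCTION

A secondary user in a cognitive radio network must quickly locate the sub-channels occupied by primary users. When few are occupied, the spectrum is block sparse and can be sampled below the Nyquist rate. BTF estimates its support with one matrix-vector product and one ranking.

This speed costs accuracy. Lu, Xu, Wang and Tian [1] derived recovery conditions for BTF and used them to guide dictionary learning. Two questions follow. How far can such conditions be relaxed? How many measurements does the best dictionary need?

### A. Related Work

Let $\mu$, $\mu_B$ and $\nu$ denote the coherence, block coherence and sub-coherence [3]. The main guarantee of Lu et al. [1, Th. 1] gives noiseless support recovery when

$$C_0^2\ge 2kd^2\mu_B+k^2d^4\mu_B^2,\tag{1}$$

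where $C_0$ is the ratio of the smallest to the largest entry amplitude in the active blocks. Its proof uses $\mu\le d\mu_B$, which amounts to $\nu\le d\mu_B$, so we treat this as a hypothesis of that theorem.

The strongest block-coherence guarantee we know is due to Ben-Haim and Eldar [2, Th. 1]. For noise of norm at most $\varepsilon$, it requires

$$(1-(d-1)\nu)\,x_{\min}>(2k-1)d\mu_B\,x_{\max}+2\varepsilon\sqrt{1+(d-1)\nu},\tag{2}$$

where $x_{\min}$ and $x_{\max}$ are the extreme norms of the active blocks. Random supports, which we do not consider, are treated in [4].

For $d=1$, tight recovery conditions on a given design appear in [5], [6]. Garg, Kleinberg and Peng [7] show that linear decoding of $k$-sparse vectors of length $n$ is possible with $O(k^2\log n)$ measurements. For $n\gtrsim k^3$, they show that it needs $\Omega(k^2\log(n/k)/\log k)$. Ivanitskiy et al. [8] give a sharp criterion for binary signals and fixed thresholds. These works do not give the leading constant for the best dictionary. Iverson and Miller [9] construct subspaces whose restricted isometry constants beat block-coherence estimates.

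### B. Our Contributions

1) *A weaker recovery condition:* Theorems 1 and 2 replace block coherence by a pair coherence. They contain (1), its noisy version [1, Th. 3], and (2).

2) *Optimality for long blocks:* For a fixed dynamic range, $k\to\infty$ and $d/\log n_B\to\infty$, the noiseless condition attains the smallest number of measurements possible for any dictionary, up to a factor $1+o(1)$ (Theorems 3 and 4). If also $n_B\gg k^2$, every dictionary satisfying (2) needs asymptotically at least twice as many (Proposition 1).

3) *The role of the block length:* For $n_B\gg k^2$, Theorem 5 gives an asymptotic lower bound for every $d$. It shows that the full factor of two is gained exactly when $d/\log n_B\to\infty$. It is also sharp for short blocks in the ranges of Corollary 3.

Several tools are borrowed. The pair coherence is a normalized block version of the restricted orthogonality constant [10]. Active and inactive indices are compared jointly in [5], [6], [11]. The selection in Appendix B is in the spirit of the Dvoretzky–Rogers lemma [12]. The trace–rank inequality in Appendix D also underlies Alon's bound [13], on which [7] relies.

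### C. Organization and Notations

Section II presents the model and the recovery guarantees. Section III gives the limits of dictionary design, and Section IV concludes. The longer proofs are in the appendices.

We write $x[i]$ and $D[i]$ for the $i$-th blocks of a vector and a matrix, and $x_S$ and $D_S$ for the blocks indexed by $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $I=\{i,l\}$ denotes a pair of distinct block indices, and $\mathrm{Id}$ is an identity matrix. We write $f\sim g$ if $f/g\to1$, and $f\ll g$ if $f/g\to0$.

## II. MODELS AND RECOVERY GUARANTEES

### A. Signal and System Models

The spectrum $x\in\mathbb R^n$ has $n_B=n/d$ blocks. Exactly $k$ of them are nonzero, where $2\le k<n_B$, and their index set is $\Omega$. The receiver observes

$$y=Dx+w,\qquad D\in\mathbb R^{m\times n}.$$

BTF keeps the $k$ blocks with the largest scores $\|D[i]^\top y\|$. It *recovers the support* if every active score strictly exceeds every inactive score. In this section, the columns of $D$ have unit norm.

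### B. The Recovery Guarantees for BTF

**Definition 1 (Coherence [3]):** The block coherence is $\mu_B=d^{-1}\max_{i\ne j}\|D[i]^\top D[j]\|$. The sub-coherence $\nu$ is the largest absolute inner product of two distinct columns in the same block.

We set

$$\omega=\max_i\|D[i]^\top D[i]-\mathrm{Id}\|+d\mu_B .$$

Then $\|D_I\|^2\le1+\omega$ for every pair $I$, and $\omega\le(d-1)\nu+d\mu_B$ by Gershgorin's theorem.

**Definition 2 (Pair coherence):** For $1\le s\le n_B-2$, let

$$\kappa_s=\max\big\{s^{-1/2}\|D_S^\top D_I\| :\ |I|=2,\ |S|=s,\ S\cap I=\emptyset\big\}.$$

Clearly $\kappa_1\le\sqrt2\,d\mu_B$. Moreover, $\kappa_s$ is nonincreasing in $s$, because $\|D_S^\top v\|^2/|S|$ is the average of the same quantity over the subsets of $S$ of any smaller positive size.

*1) Noiseless Case:*

**Theorem 1:** Let $w=0$ and $1\le s\le k-1$. BTF recovers the support of $x$ if

$$(1-\omega)\,x_{\min}>\kappa_s\sqrt{2(k-1)\big(\|x\|^2-x_{\min}^2\big)}.\tag{3}$$

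*Proof:* See Appendix A. ∎

**Corollary 1:** Condition (3) holds for every $s\le k-1$ if (2) holds with $\varepsilon=0$. It also holds if (1) holds and $\nu\le d\mu_B$.

*Proof:* Since $\|x\|^2-x_{\min}^2\le(k-1)x_{\max}^2$,

$$\omega x_{\min}+\kappa_s\sqrt{2(k-1)(\|x\|^2-x_{\min}^2)}\le(d-1)\nu x_{\min}+(2k-1)d\mu_Bx_{\max}.\tag{4}$$

This proves the first claim. If $\nu\le d\mu_B$, the right side of (4) is at most $(2k-1)d^2\mu_Bx_{\max}$. That is less than $x_{\min}$, because (1) gives $2kd^2\mu_B\le C_0^2\le x_{\min}/x_{\max}$. ∎

**Remark 1:** Conditions (1) and (2) allow for the worst interference at an active block and at an inactive block simultaneously. Both are produced by the same coefficients, and $\kappa_s$ measures how much these coefficients can harm two blocks at once.

*2) Noisy Case:* Let $\mu_w=\max_I\|D_I^\top w\|$, so that $\mu_w\le\sqrt{1+\omega}\,\|w\|$.

**Theorem 2:** Let $1\le s\le k-1$. BTF recovers the support of $x$ if

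$$(1-\omega)\,x_{\min}>\kappa_s\sqrt{2(k-1)\big(\|x\|^2-x_{\min}^2\big)}+\sqrt2\,\mu_w.\tag{5}$$

*Proof:* See Appendix A. ∎

**Corollary 2:** Condition (5) holds if (2) holds and $\|w\|\le\varepsilon$. It also holds under the condition of [1, Th. 3] when $\nu\le d\mu_B$.

*Proof:* Condition (2) forces $d\mu_B<1$. Hence $\sqrt2\mu_w\le2\varepsilon\sqrt{1+(d-1)\nu}$, and (4) gives the first claim.

For the second, let $\mu_n=\|D^\top w\|_\infty$. The case $\mu_n=0$ is Corollary 1. Otherwise the condition in [1] implies $C_0^2>2kd^2\mu_B+2\mu_n/\|x\|_\infty$. Multiplying by $\sqrt d\,\|x\|_\infty$ gives $x_{\min}>2kd^2\mu_Bx_{\max}+2\sqrt d\,\mu_n$. Now use $\mu_w\le\sqrt{2d}\,\mu_n$ and (4). ∎

### C. Complexity Analysis

The detector is unchanged, so computing its scores costs $O(mn)$. The constant $\kappa_s$ is computed offline from at most $n_B^{s+2}$ spectral norms of $sd\times2d$ matrices. This takes polynomial time for fixed $s$, and Theorem 4 needs only a fixed $s$.

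## III. LIMITS OF DICTIONARY DESIGN FOR BLOCK THRESHOLD FEATURE

### A. Problem Formulation

A learned dictionary may differ from the sensing matrix. We therefore allow the scores $\|W[i]^\top y\|$, with arbitrary $D,W\in\mathbb R^{m\times n}$ and no normalization.

Fix $0<a\le b$ and put $C=a/b$. Let $\mathcal X$ be the set of signals with exactly $k$ nonzero blocks, each of norm in $[a,b]$.

**Definition 3:** The pair $(D,W)$ is *$\varepsilon$-reliable* if it recovers the support of every $x\in\mathcal X$ for every $\|w\|\le\varepsilon$. The least $m$ that admits a $0$-reliable pair is $m^\star$.

By Theorem 2, a dictionary with unit-norm columns gives an $\varepsilon$-reliable pair $(D,D)$ if, for some $s\le k-1$,

$$(1-\omega)a>\sqrt2\,(k-1)\kappa_s b+\sqrt{2(1+\omega)}\,\varepsilon.\tag{6}$$

Our bounds are expressed through

$$M(\vartheta)=d\left(\frac1{n_B}+\frac{\vartheta^2}{2(k-1)^2}\right)^{-1}.$$

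In all limits, $a$, $b$ and $\varepsilon$ are fixed, $k\to\infty$, and $d$ and $n_B$ depend on $k$.

### B. Long Blocks

We begin with a converse that holds for all problem sizes.

**Theorem 3:** Let $(D,W)$ be $\varepsilon$-reliable, and let $\Lambda\ge\max_I\|D_I\|^2$. Suppose that $\vartheta=(a-\varepsilon\sqrt{2/\Lambda})/b$ is positive. Then

$$m>\Big(1-\frac r{n_B}\Big)M(\vartheta),\qquad r=\left\lceil\log_3\Big(1+\frac{2(k-1)^2}{\vartheta^2n_B}\Big)\right\rceil .$$

*Proof:* See Appendix B. ∎

Without noise, $\vartheta=C$. If $\vartheta$ is bounded away from zero, then $r=O(\log n_B)$ and the prefactor tends to one.

**Theorem 4:** Let $d/\log n_B\to\infty$ and $\vartheta_0=(a-\sqrt2\varepsilon)/b>0$. For each $\delta>0$ there is $s=s(\delta)$ with the following property. For all large $k$, some dictionary with orthonormal blocks and at most $(1+\delta)^2M(\vartheta_0)$ rows satisfies (6), and these dictionaries have $\omega\to0$. Consequently,

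$$m^\star\sim d\left(\frac1{n_B}+\frac{C^2}{2k^2}\right)^{-1}.\tag{7}$$

*Proof:* See Appendix C. ∎

**Remark 2:** In this regime, no choice of $(D,W)$, learned or otherwise, improves on (6) to first order in the noiseless worst case. With noise, Theorem 3 with $\Lambda=1+\omega$ shows that $M(\vartheta_0)$ is the asymptotic minimum among dictionaries with $\omega\to0$.

The next result shows what the earlier method of proof must pay.

**Proposition 1:** Suppose there are thresholds $\tau_i$ such that, for every $x\in\mathcal X$, block $i$ is active if and only if $\|W[i]^\top Dx\|>\tau_i$. Then $m>M(C/\sqrt2)$.

*Proof:* See Appendix B. ∎

**Remark 3:** If (2) holds on $\mathcal X$, then $\tau_i=kd\mu_Bb$ are such thresholds. For $n_B\gg k^2$, condition (2) therefore needs $m\ge(4-o(1))dk^2/C^2$, whatever the dictionary. For long blocks, (6) needs only $(2+o(1))dk^2/C^2$.

### C. Short and Intermediate Blocks

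**Theorem 5:** If $n_B/k^2\to\infty$, then for any block lengths $d\ge1$,

$$m^\star\ge(2-o(1))\left(1+\sqrt{1-(k/n_B)^{2/d}}\right)\frac{dk^2}{C^2}.\tag{8}$$

*Proof:* See Appendix D. ∎

**Corollary 3:** Let $n_B/k^2\to\infty$.

1. $m^\star\sim2dk^2/C^2$ if and only if $d/\log n_B\to\infty$.
2. Suppose that $d/\log n_B\to0$. If $n_B\le k^3$, or if $d$ is even and $n_B\le k^4$, then $m^\star\sim4dk^2/C^2$.

*Proof:* See Appendix F. ∎

## IV. CONCLUSION

Comparing an active and an inactive block jointly gives a recovery condition for BTF that contains (1) and (2). For long blocks, it is asymptotically optimal over all dictionaries. In the range $k^2\ll n_B\le k^3$, the optimal noiseless constant is $4$ for $d\ll\log n_B$ and $2$ for $d\gg\log n_B$.

We have not determined the constant when $d$ is proportional to $\log n_B$, or for short blocks outside the ranges of Corollary 3. The converse bounds concern the worst case over $\mathcal X$, so they do not limit what learning can gain on a particular signal distribution.

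## APPENDIX A: PROOF OF THEOREMS 1 AND 2

It suffices to prove Theorem 2. Fix $i\in\Omega$ and $l\notin\Omega$, and let $S=\Omega\setminus\{i\}$. Put $u=x[i]/\|x[i]\|$, and choose a unit vector $v$ with $\langle v,D[l]^\top y\rangle=\|D[l]^\top y\|$. With $q=D[i]u-D[l]v$,

$$\|D[i]^\top y\|-\|D[l]^\top y\|\ge\langle q,y\rangle=\|x[i]\|\langle q,D[i]u\rangle+\langle D_S^\top q,x_S\rangle+\langle q,w\rangle .$$

Here $\langle q,D[i]u\rangle\ge1-\omega$, which is positive by (5). The vector $q$ is the image under $D_I$ of a vector of norm $\sqrt2$. Hence

$$\|D_S^\top q\|\le\sqrt{2(k-1)}\,\kappa_{k-1}\le\sqrt{2(k-1)}\,\kappa_s,\qquad|\langle q,w\rangle|\le\sqrt2\mu_w .$$

Since $\|x_S\|^2\le\|x\|^2-x_{\min}^2$, condition (5) makes the score difference positive. ∎

## APPENDIX B: PROOF OF THEOREM 3 AND PROPOSITION 1

For $I=\{i,l\}$, let $\mathcal V_I$ consist of the vectors with exactly $k-1$ nonzero blocks, all outside $I$ and of norm $b$. Its convex hull is

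$$\mathcal K_I=\Big\{z:\ z_I=0,\ \max_j\|z[j]\|\le b,\ \sum_j\|z[j]\|\le(k-1)b\Big\}.$$

Indeed, on either set, the maximum of a linear functional is $b$ times the sum of its $k-1$ largest block norms outside $I$. We also write $Q(y)=\|W[i]^\top y\|^2-\|W[l]^\top y\|^2$.

**Lemma 1:** Let $(D,W)$ be $\varepsilon$-reliable, $z\in\mathcal K_I$ and $\|w\|\le\varepsilon$. If $e$ is supported on $I$ and $\|e[i]\|=\|e[l]\|=a/2$, then $W_I^\top(D(z+e)+w)\ne0$.

*Proof:* Put $p=2D[i]e[i]$, $q=2D[l]e[l]$ and

$$\Delta(z)=Q(Dz+w+p)-Q(Dz+w+q).$$

For $z\in\mathcal V_I$, reliability makes the first value of $Q$ positive and the second negative. If $B$ is the symmetric bilinear form of $Q$, then

$$\Delta(z)=2B\big(p-q,\ D(z+e)+w\big).$$

Thus $\Delta$ is affine in $z$, and so it is positive on $\mathcal K_I$. It would vanish if $W_I^\top(D(z+e)+w)=0$. ∎

*Proof of Theorem 3:* Let $\lambda_*=(1+2(k-1)^2/(\vartheta^2n_B))^{-1}$. Then $\lambda_*\ge3^{-r}$ and $M(\vartheta)=(1-\lambda_*)n$. The claim is trivial if $r\ge n_B$. Otherwise suppose, for a contradiction, that $m\le(1-\lambda_*)(n_B-r)d$.

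Start with $N_0=\ker D$. For $t=0,\dots,r$, choose a unit vector $g_t\in N_t$ and an index $i_t$ that maximize $\lambda_t=\|g_t[i_t]\|^2$. Then set $N_{t+1}=\{g\in N_t:g[i_t]=0\}$.

The orthogonal projector onto $N_t$ has trace at least $(n_B-t)d-m>0$. It has at most $(n_B-t)d$ nonzero diagonal entries, each at most $\lambda_t$. Therefore

$$1\ge\lambda_0\ge\dots\ge\lambda_r\ge1-\frac m{(n_B-r)d}\ge\lambda_*\ge3^{-r},$$

and some $t<r$ has $\lambda_t\le3\lambda_{t+1}$. Put $i=i_t$ and $l=i_{t+1}$.

Maximality of $g_t$ gives $\langle g_t[i],g[i]\rangle=\lambda_t\langle g_t,g\rangle$ for all $g\in N_t$. Hence $g_t\perp g_{t+1}$. Choose the sign of $g_{t+1}$ so that $\langle g_t[l],g_{t+1}[l]\rangle\ge0$. For $0\le\phi\le\pi/2$, the unit vector $g=g_t\cos\phi+g_{t+1}\sin\phi$ lies in $N_t$ and satisfies

$$\|g[i]\|=\sqrt{\lambda_t}\cos\phi,\qquad\|g[l]\|\ge\sqrt{\lambda_{t+1}}\sin\phi .$$

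The difference $\|g[i]\|-\|g[l]\|$ is nonnegative at $0$ and negative at $\pi/2$. So the two norms have a common value $\tau$ for some $\phi$, and $1\le\tau^2(1/\lambda_t+1/\lambda_{t+1})$. It follows that $2\tau^2\ge\lambda_*$, and that every block of $g$ has norm at most $\sqrt{\lambda_t}\le2\tau$.

Write $\frac{\vartheta b}{2\tau}g=z+e'$, where $e'$ is the part supported on $I$. Every block of $z$ has norm at most $\vartheta b\le b$. By the Cauchy–Schwarz inequality,

$$\sum_j\|z[j]\|\le\frac{\vartheta b}{2\tau}\sqrt{n_B(1-2\tau^2)}\le\vartheta b\sqrt{\frac{n_B}2\Big(\frac1{\lambda_*}-1\Big)}=(k-1)b .$$

Thus $z\in\mathcal K_I$. Take $e=\frac a{\vartheta b}e'$ and $w=D(e'-e)$. Then $\|w\|\le\sqrt{\Lambda/2}\,(a-\vartheta b)=\varepsilon$ and $D(z+e)+w=0$. This contradicts Lemma 1. ∎

*Proof of Proposition 1:* We may assume $m<n$. As above, there are a unit vector $g_0\in\ker D$ and a largest block $i$ of it with $\lambda_0=\|g_0[i]\|^2\ge1-m/n$. Write $\frac a{2\sqrt{\lambda_0}}g_0=z_0+e$, where $e$ is the part on block $i$.

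Let $z$ have exactly $k-1$ nonzero blocks, all of norm $b$ and none at $i$. It is the midpoint of two signals in $\mathcal X$ for which $i$ is inactive. Hence

$$\|W[i]^\top Dz\|\le\tau_i<\|W[i]^\top D(z+2e)\|.$$

Squaring gives $\langle W[i]^\top De,\,W[i]^\top D(z+e)\rangle>0$. This inequality extends to the convex hull of such $z$, so $z_0$ lies outside that hull. All blocks of $z_0$ have norm at most $a/2$. Therefore

$$(k-1)b<\sum_j\|z_0[j]\|\le\frac a2\sqrt{n_B\Big(\frac1{\lambda_0}-1\Big)}\le\frac a2\sqrt{\frac{n_Bm}{n-m}},$$

which rearranges to $m>M(C/\sqrt2)$. ∎

## APPENDIX C: PROOF OF THEOREM 4

We use [14, Th. II.13]. For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, each of the events

$$\sigma_{\max}>\sqrt{n_1}+\sqrt{n_2}+t,\qquad\sigma_{\min}<\sqrt{n_1}-\sqrt{n_2}-t$$

has probability at most $e^{-t^2/2}$. We always take $t=\sqrt d$.

Fix $s\ge2$ with $1+3/\sqrt s<\sqrt{1+\delta}$, and write $M=M(\vartheta_0)$. If $(1+\delta)^2M\ge n$, take $D=\mathrm{Id}$. Otherwise let $m=\lceil(1+\delta)M\rceil$ and $p=m/n$. Then $m/d\to\infty$, and $p$ is bounded away from one.

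Let $U$ be the first $m$ rows of a Haar orthogonal $n\times n$ matrix, and let $\Pi=U^\top U$. Fix $I$ and $S$ as in Definition 2.

The matrix $U_I$ is distributed as the first $m$ rows of $Y(Y^\top Y)^{-1/2}$, where $Y$ is standard Gaussian of size $n\times2d$. So, except with probability $4e^{-d/2}$, all eigenvalues of $\Pi_{II}$ are $(1+o(1))p$.

Since $\Pi^2=\Pi$, we have $\Pi_{I^cI}^\top\Pi_{I^cI}=\Pi_{II}-\Pi_{II}^2$. The law of $\Pi$ is invariant under orthogonal transformations of the coordinates outside $I$. Given $\Pi_{II}$, the matrix $\Pi_{I^cI}$ is therefore distributed as

$$Z(Z^\top Z)^{-1/2}(\Pi_{II}-\Pi_{II}^2)^{1/2},$$

where $Z$ is standard Gaussian of size $(n-2d)\times2d$. Apply the Gaussian bounds to $Z$ and to its $sd$ rows indexed by $S$. Except with a further probability $2e^{-d/2}$,

$$\|\Pi_{SI}\|\le(1+o(1))\,\frac{(\sqrt s+3)\sqrt d}{\sqrt n}\sqrt{p(1-p)} .$$

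Because $6n_B^{s+2}e^{-d/2}\to0$, some $U$ satisfies these estimates for all $I$ and $S$. Define the orthonormal blocks $D[j]=U[j]\Pi_{jj}^{-1/2}$. Then $\|D_S^\top D_I\|\le(1+o(1))\|\Pi_{SI}\|/p$, so

$$\kappa_s\le\Big(1+\frac3{\sqrt s}+o(1)\Big)\sqrt{\frac dm-\frac1{n_B}}\le\frac{1+3/\sqrt s+o(1)}{\sqrt{1+\delta}}\cdot\frac{\vartheta_0}{\sqrt2\,(k-1)} .$$

Also $\omega=d\mu_B\le\sqrt s\,\kappa_s\to0$. Hence (6) holds for large $k$. Taking $\varepsilon=0$, letting $\delta\to0$ and using Theorem 3 gives (7). ∎

## APPENDIX D: PROOF OF THEOREM 5

The following lemma is proved in Appendix E.

**Lemma 2:** For $0<\rho<\rho'<1$ there is $c_0>0$, independent of $d$, with the following property. Let $A,B\in\mathbb R^{d\times d}$ satisfy $\|A\|_F^2,\|B\|_F^2\ge d$, and let $u,v$ be independent uniform unit vectors. Then

$$\mathbb P\{\|Au+Bv\|^2\ge2(1+\rho)\}\ge c_0(1-\rho'^2)^{d/2}.$$

Scale so that $b=1$ and $a=C$, and put $\rho_k=\sqrt{1-(k/n_B)^{2/d}}$. Suppose that (8) fails. Then, along a subsequence, $\rho_k\to\rho_*$ and $m^\star\le\gamma dk^2/a^2$ for a constant $\gamma<2(1+\rho_*)$. Theorem 3 gives $\gamma\ge2$, so $\rho_*>0$. Choose $0<\rho<\rho'<\rho_*$ and $0<\delta<1/2$ with

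$$(1+\delta)^2\gamma<2(1+\rho)(1-\delta).\tag{9}$$

Append zero rows to obtain a $0$-reliable pair with $m=\lceil\gamma dk^2/a^2\rceil$, and put $\sigma=\sqrt{d/m}$. Then $k\sigma\to a/\sqrt\gamma$ and $m/n\to0$. Below, $k$ is large and no constant depends on it.

Let $G=W^\top D$. Reliability is an open condition because $\mathcal X$ is compact. Since $m\ge2d$, a small perturbation of $(D,W)$ makes every $G_{ii}$ and every $G_{II}$ invertible. Define

$$H_{ij}=G_{ii}^{-1}G_{ij},\qquad h_i(z)=\sum_jH_{ij}z[j],\qquad\begin{pmatrix}\eta_i(z)\\ \eta_l(z)\end{pmatrix}=G_{II}^{-1}W_I^\top Dz ,$$

where $\eta$ depends on the pair $I$ under discussion. The vectors $Dz$ and $D[i]\eta_i+D[l]\eta_l$ have the same image under $W_I^\top$. In particular,

$$h_i=\eta_i+H_{il}\eta_l,\qquad h_l=\eta_l+H_{li}\eta_i .\tag{10}$$

*Step 1: Two consequences of reliability.*

(F1) If $z\in\mathcal K_I$ and $\|\eta_i(z)\|=\|\eta_l(z)\|$, then this value is less than $a/2$.

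Otherwise, scale $z$ down until the value is $a/2$. Taking $e_I=-\eta(z)$ then contradicts Lemma 1.

(F2) If $z\in\mathcal V_I$, then $\|\eta_i(z)\|+\|\eta_l(z)\|\ne a$.

Otherwise, write $\eta_i=\alpha u$ and $\eta_l=\beta v$ with unit $u,v$ and $\alpha+\beta=a$. Put $Q_0=Q(D[l]v-D[i]u)$. Adding $-au$ to block $i$ of $z$ gives a signal with $Q=\beta^2Q_0$. Adding $-av$ to block $l$ instead gives $Q=\alpha^2Q_0$. Reliability requires strictly opposite signs, which is impossible.

*Step 2: A uniform bound on $\eta$.* Let $\Pi$ be the orthogonal projector onto the row space of $D$, and let

$$J=\{j:\operatorname{tr}\Pi_{jj}\le(1+\delta)m/n_B\}.$$

Markov's inequality gives $N=|J|\ge\delta n_B/(1+\delta)$. By (9), we can fix constants with $a/2<c<c_1<a/\sqrt{(1+\delta)\gamma}$.

Let $I\subset J$. Some coordinate vector $e$ in block $l$ has $\|\Pi e\|^2\le(1+\delta)m/n=o(1)$. The block norms of $c_1\Pi e$ sum to at most $c_1\sqrt{1+\delta}/\sigma\le k-1$. Setting its blocks $i$ and $l$ to zero thus gives a vector $z'\in\mathcal K_I$. Since $D\Pi e=De$, we have $\eta(z')=c_1(e-\Pi e)_I$. Hence

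$$\|\eta_i(z')\|\le a/2,\qquad\|\eta_l(z')\|\ge c .$$

Take any $z\in\mathcal K_I$, labeling the pair so that $\|\eta_i(z)\|\ge\|\eta_l(z)\|$. Choose the sign of $z'$ so that $\langle\eta_l(z),\eta_l(z')\rangle\ge0$. At some point $\theta z+(1-\theta)z'$ with $\theta\in[0,1]$, the two halves of $\eta$ have equal norms. There (F1) gives $(1-\theta)c<a/2$ and $\theta\|\eta_i(z)\|<a$. Therefore

$$\|\eta_i(z)\|,\ \|\eta_l(z)\|\le K:=\frac a{1-a/(2c)}\qquad(I\subset J,\ z\in\mathcal K_I).\tag{11}$$

If $d=1$, the common norm equals $\theta|\eta_l(z)|+(1-\theta)|\eta_l(z')|$. In that case (F1) also gives

$$\min\{|\eta_i(z)|,|\eta_l(z)|\}<a/2 .\tag{12}$$

*Step 3: Each row of $H$ has few large blocks.* Fix $i\in J$, and choose $l\in J\setminus\{i\}$ to minimize $\beta=\|H_{il}\|$. By (10) and (11), $\|h_i(z)\|\le K(1+\beta)$ on $\mathcal K_I$.

On $k-1$ indices $j\in J\setminus I$, let $z[j]$ be a leading right singular vector of $H_{ij}$ with a random sign. Averaging over the signs gives $(k-1)\beta^2\le K^2(1+\beta)^2$, so $\beta\le1$.

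Put $K_1=2K+1$. It follows that $\|\sum_{j\in S}H_{ij}z[j]\|\le K_1$ for all unit vectors $z[j]$ and all $S\subset J\setminus\{i\}$ with $|S|\le k-1$. Random signs and duality give, respectively,

$$\sum_{j\in S}\|H_{ij}\|^2\le K_1^2,\qquad\sum_{j\in S}\|H_{ij}^\top g\|\le K_1\|g\|\quad(g\in\mathbb R^d).\tag{13}$$

Let $g$ be standard Gaussian and $X=\|H_{ij}^\top g\|$. Then $\mathbb EX^4\le3(\mathbb EX^2)^2$, so Hölder's inequality gives $\mathbb EX\ge\|H_{ij}\|_F/\sqrt3$. Put $f_{ij}=\|H_{ij}\|_F/\sqrt d$ and $K_2=\sqrt3K_1$. Taking expectations in (13) yields $\sum_{j\in S}f_{ij}\le K_2$.

Thus fewer than $k-1$ indices $j\in J\setminus\{i\}$ have $f_{ij}>K_2/(k-1)$. Their values $f_{ij}^2$ sum to at most $K_2^2$.

*Step 4: Two rows share many moderate blocks.* The matrix $(H_{ij})_{i,j\in J}$ has trace $Nd$ and rank at most $m$. The inequality $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$ gives $\sum_{i,j\in J}f_{ij}^2\ge N^2\sigma^2$.

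Call an ordered pair $(i,j)$ of distinct indices in $J$ *strong* if

$$(1-\delta)\sigma^2\le f_{ij}^2\le K_2^2/(k-1)^2 .$$

By Step 3, all other terms contribute at most $(1-\delta)N^2\sigma^2+N(1+K_2^2)$ to the sum. Since $N\sigma^2\to\infty$ and $k\sigma$ has a positive limit, there are at least $c_2N^2$ strong pairs for a constant $c_2>0$.

By the Cauchy–Schwarz inequality, at least $c_2^2N^3$ triples $(i,l,j)$ have both $(i,j)$ and $(l,j)$ strong. Put $\delta_1=\delta a/(2K)\le\delta$. By (13), each row has $O(1)$ blocks in $J$ of norm above $\delta_1$. So only $O(N^2)$ triples have $i=l$ or $\max\{\|H_{il}\|,\|H_{li}\|\}>\delta_1$.

We can therefore fix a pair $I\subset J$ with $\|H_{il}\|,\|H_{li}\|\le\delta_1$ and a set $R$ of at least $c_3n_B$ indices $j$ for which $(i,j)$ and $(l,j)$ are strong. Here $c_3>0$ is a constant. By (10),

$$(1-\delta)(\|\eta_i\|+\|\eta_l\|)\le\|h_i\|+\|h_l\|\le(1+\delta)(\|\eta_i\|+\|\eta_l\|).\tag{14}$$

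*Step 5: Contradiction for $d\ge2$.* Write $(1-\rho'^2)^{d/2}=(k/n_B)^\zeta$. Then $\zeta=\log(1-\rho'^2)/\log(1-\rho_k^2)$, so $\limsup\zeta<1$. By Lemma 2, the expected number of $j\in R$ with

$$\|H_{ij}^\top u+H_{lj}^\top v\|^2\ge2(1+\rho)(1-\delta)\sigma^2$$

is at least $c_0c_3k(n_B/k)^{1-\zeta}>k$. Fix unit vectors $u,v$ and a set $S$ of $k-1$ such indices.

Define $z\in\mathcal V_I$ by normalizing $H_{ij}^\top u+H_{lj}^\top v$ for each $j\in S$. By (9),

$$\|h_i\|+\|h_l\|\ge\langle u,h_i\rangle+\langle v,h_l\rangle\ge(k-1)\sigma\sqrt{2(1+\rho)(1-\delta)}>(1+\delta)a .$$

So $\|\eta_i\|+\|\eta_l\|>a$ by (14).

Now place independent uniform unit vectors on the same set $S$. Then $\mathbb E\|h_i\|^2=\sum_{j\in S}f_{ij}^2\le K_2^2/(k-1)$, and likewise for $h_l$. By (14), some choice has $\|\eta_i\|+\|\eta_l\|<a$.

For $d\ge2$, the product of unit spheres indexed by $S$ is connected. The value $a$ is therefore attained on $\mathcal V_I$, contradicting (F2).

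*Step 6: Contradiction for $d=1$.* Choose $k-1$ indices in $R$ on which $H_{ij}H_{lj}$ has the same sign. Set $z[j]=\operatorname{sign}H_{ij}$ on these indices and $z[j]=0$ elsewhere. By (9),

$$|h_i|,\ |h_l|\ge(k-1)\sigma\sqrt{1-\delta}>(1+\delta)a/2 .$$

Then (10) and (11) give $|\eta_i|,|\eta_l|>(1+\delta)a/2-\delta_1K=a/2$, contradicting (12). ∎

## APPENDIX E: PROOF OF LEMMA 2

Let

$$F(u,v)=\max_\pm\|Au\pm Bv\|^2=\|Au\|^2+\|Bv\|^2+2|\langle Au,Bv\rangle| .$$

By symmetry in $v$, it suffices to bound $\mathbb P\{F\ge2(1+\rho)\}$, at the cost of a factor two. Enlarging $A$, $B$, $u$ or $v$ by a scalar factor does not decrease $F$. We may thus assume $\|A\|_F^2=\|B\|_F^2=d$.

Fix $\rho_1\in(\rho,\rho')$ and $\delta\in(0,1/4)$ such that

$$\frac{1+\rho_1}{1+3\delta}\ge1+\rho,\qquad(1-\rho_1^2)e^{-8\delta}\ge1-\rho'^2,\qquad2(1-2\delta)^2\ge1+\rho .$$

*A tilted covariance.* Let $L=[A,B]$, and let $E\subset\mathbb R^{2d}$ be a $d$-dimensional subspace containing its rows. For $\theta\in[\delta,1-\delta]$, put $T=\operatorname{diag}(\sqrt\theta\,\mathrm{Id},\sqrt{1-\theta}\,\mathrm{Id})$. Let $P$ be the orthogonal projector onto $T^{-1}E$, and let $\lambda_+\ge\lambda_-$ be the eigenvalues of

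$$\begin{pmatrix}\theta&\rho_1\sqrt{\theta(1-\theta)}\\ \rho_1\sqrt{\theta(1-\theta)}&1-\theta\end{pmatrix}.$$

Their sum is $1$ and their product is $\theta(1-\theta)(1-\rho_1^2)$. Define

$$\Sigma=T^{-1}\big(\lambda_+P+\lambda_-(\mathrm{Id}-P)\big)T^{-1}.$$

Then $\det\Sigma=(1-\rho_1^2)^d$ and $\|\Sigma\|\le1/\delta$. The rows of $LT^{-1}$ lie in the range of $P$, so

$$\operatorname{tr}(L\Sigma L^\top)=d\lambda_+\Big(\frac1\theta+\frac1{1-\theta}\Big)\ge2(1+\rho_1)d .$$

The inequality is the Rayleigh bound at the vector $(\theta^{-1/2},(1-\theta)^{-1/2})$.

The traces $t_1,t_2$ of the two diagonal blocks of $\Sigma$ are continuous in $\theta$ and satisfy $\theta t_1+(1-\theta)t_2=d$. If $t_1\le t_2$ at $\theta=\delta$, or $t_1\ge t_2$ at $\theta=1-\delta$, choose that endpoint. Otherwise choose $\theta$ with $t_1=t_2$. In every case, $t_1,t_2\le d/(1-\delta)\le(1+2\delta)d$.

*Large $d$.* Let $\xi=(g,g')$ have law $\mathcal N(0,\Sigma)$, and put $X=\|L\xi\|^2-\mathbb E\|L\xi\|^2$. This is a weighted sum of independent centered $\chi_1^2$ variables, so $\mathbb EX^4\le15(\mathbb EX^2)^2$. The Cauchy–Schwarz and Hölder inequalities give

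$$\mathbb P\{X>0\}\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{60}.$$

Let $\mathcal E$ be the set on which

$$\|L\xi\|^2\ge2(1+\rho_1)d,\qquad\|g\|^2,\|g'\|^2\le(1+3\delta)d,\qquad\xi^\top\Sigma^{-1}\xi\ge2(1-\delta)d .$$

By Chebyshev's inequality, the conditions after the first fail with probability $O(\delta^{-4}d^{-1})$. So $\mathcal E$ has probability at least $1/100$ for $d\ge d_0(\delta)$.

On $\mathcal E$, the standard Gaussian density divided by the $\mathcal N(0,\Sigma)$ density is

$$\sqrt{\det\Sigma}\;e^{(\xi^\top\Sigma^{-1}\xi-\|\xi\|^2)/2}\ge(1-\rho_1^2)^{d/2}e^{-4\delta d}\ge(1-\rho'^2)^{d/2}.$$

Under the standard Gaussian law, $u=g/\|g\|$ and $v=g'/\|g'\|$ are independent and uniform. On $\mathcal E$ they satisfy $F(u,v)\ge\|L\xi\|^2/((1+3\delta)d)\ge2(1+\rho)$. This proves the lemma for $d\ge d_0$.

*Small $d$.* The matrix $AA^\top-BB^\top$ has trace zero. Every vector $q$ with coordinates $\pm d^{-1/2}$ in its eigenbasis therefore has $\|A^\top q\|=\|B^\top q\|$. The average of $\|A^\top q\|^2$ over the signs is $1$. Hence the maximum $\Gamma$ of $\|Au+Bv\|$ over unit $u,v$ is at least $2$.

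Also $\|A\|,\|B\|\le\Gamma$. If $u$ and $v$ are each within $\delta$ of a maximizing pair, then $\|Au+Bv\|^2\ge4(1-2\delta)^2\ge2(1+\rho)$. For $d<d_0$, the probability of this event is bounded below in terms of $\delta$ alone. ∎

## APPENDIX F: PROOF OF COROLLARY 3

For $n_B\ge k^2$, we have $(k/n_B)^{2/d}\le n_B^{-1/d}$. If $d/\log n_B$ is bounded along a subsequence, the constant in (8) stays above $2$ by a fixed amount there. Together with (7), this proves part 1. If $d/\log n_B\to0$, the constant tends to $4$.

For the upper bounds, Corollary 1 shows that orthonormal blocks with $d\mu_B<C/(2k-1)$ suffice. We use two standard constructions and keep $n_B$ of the resulting blocks.

*The case $n_B\le k^3$.* We use a Steiner-type construction [15]. Let $q$ be the least prime above $2k/C$ with $q\equiv3\pmod4$. The prime number theorem for progressions gives $q\sim2k/C$. On each line of the projective plane of order $q$, place the normalized columns of a Paley Hadamard matrix of order $q+1$.

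This gives $(q+1)(q^2+q+1)\ge k^3$ unit vectors in $\mathbb R^{q^2+q+1}$, with absolute inner products at most $1/(q+1)$. Their Kronecker products with $\mathrm{Id}_d$ are the required blocks, and $m\sim4dk^2/C^2$.

*The case of even $d$ and $n_B\le k^4$.* Let $q$ be the least prime above $4k^2/C^2$. Consider the $q^2\ge k^4$ chirps [16]

$$q^{-1/2}\big(e^{2\pi\mathrm i(\alpha t^2+\beta t)/q}\big)_{t\in\mathbb Z_q},\qquad\alpha,\beta\in\mathbb Z_q .$$

By the quadratic Gauss sum, their absolute inner products are at most $q^{-1/2}$. Replace each complex entry by its real $2\times2$ matrix, and take Kronecker products with $\mathrm{Id}_{d/2}$. This gives the required blocks with $m=qd\sim4dk^2/C^2$. ∎
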